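\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=*}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Mult}{Mult}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pv}{p.v.}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\p}{\mathbf p}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}

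\title{Discrete total variation under the multinomial:\\
a sharp uniform remainder and a complete expansion\\ for the variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\sim\Mult(N;\p)$ have $n$ bins, and let $d_\p=\sum_{j=1}^{n-1}|X_{j+1}-X_j-N(p_{j+1}-p_j)|$. Bani\'c and Elezovi\'c proved that $\Var(d_\p)=Nv(\p)+O(1)$ for fixed $n\ge3$ and fixed positive $\p$, where $v(\p)$ is the variance of the limit law of $d_\p/\sqrt N$. We show that the remainder is at most $C\min(n,N)$ in absolute value for all $N\ge1$, $n\ge2$ and $\p$, with $C$ an absolute constant. For every $n$ and $N$ some $\p$ attains this order. When $n\ge3$ and all $Np_i\ge1$, we expand the variance to every order: after $M\ge1$ explicit corrections the error is at most $C^MM!\sum_i(Np_i)^{-M}$. The first correction is the oscillating $O(1)$ term, which we give in closed form. At the uniform law, the second correction proves the conjectured value $\frac1{32}-\frac{4\sqrt3}{243}$ of the triangular-lattice constant.
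\end{abstract}

\section{Introduction}

This paper determines the size and the form of the \emph{remainder} in the Gaussian approximation to the variance of the reference-centered discrete total variation
\[
 d_\p=\sum_{j=1}^{n-1}|\tilde D_j|,\qquad \tilde D_j=X_{j+1}-X_j-N(p_{j+1}-p_j),\qquad X\sim\Mult(N;\p).
\]
This statistic extends that of the comb test~\cite{ct} to a non-uniform null. Bani\'c and Elezovi\'c \cite[Theorem~3.3 and Corollary~6.4]{p4} found the leading coefficient $v(\p)$, recalled in \eqref{eq:v}, and proved that
\[
 R_N:=\Var(d_\p)-Nv(\p)=O(1)
\]
as $N\to\infty$, for fixed $n\ge3$ and fixed $\p$ with positive entries. Their constant depends on $(n,\p)$ in an unspecified way, so the theorem does not apply when the number of bins grows or a probability tends to zero \cite[Remark~3.7]{p4}. They evaluate the $O(1)$ term only in part \cite[Proposition~3.11]{p4}.

\medskip\noindent\textbf{Main result.} Write $\sigma_j^2=\Var(\tilde D_j)$. For all $N\ge1$, $n\ge2$ and $\p$ in the closed simplex,
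\[
 |R_N|\le C\sum_{j=1}^{n-1}\min(1,\sigma_j^2),\qquad\text{and}\qquad \sup_\p|R_N|\asymp\min(n,N)
\]
(Theorem~\ref{thm:uniform}). If $n\ge3$ and all $Np_i\ge1$, then for every $M\ge1$
\[
 \Bigl|R_N-\sum_{m=1}^{M}v_mN^{1-m}\Bigr|\le C^MM!\sum_{i=1}^n(Np_i)^{-M},
\]
with explicit coefficients $v_m$ that depend on $N$ only through lattice phases (Theorem~\ref{thm:expansion} for $n\ge5$, Corollary~\ref{cor:n34} for $n=3,4$). All constants are absolute.

\medskip
Thus $\Var(d_\p)/N-v(\p)\to0$ uniformly in $\p$ if and only if $n=o(N)$. The coefficient $v_1$ is a constant plus a positive combination of the Bernoulli values $B_2(\{N(p_{j+1}-p_j)\})$ (Proposition~\ref{prop:constant}). The evaluation of $v_2$ at the uniform law proves Conjecture~7.7 of~\cite{p2} and makes Theorem~3.10 of~\cite{p5} unconditional (Proposition~\ref{prop:uniform}).

The proof in~\cite{p4} starts from a local limit theorem for a pair of edges. The constants in such a theorem deteriorate when the pair is nearly perfectly correlated, or nearly confined to a sublattice. We work with the covariance itself, and interpolate linearly between the joint law of the two increments of one trial and the product of its marginals. This extracts a factor measuring the interaction of the two edges, and these factors sum to $O(n)$ over the $(n-1)^2$ pairs. At interpolation parameter $\lambda$, either degeneracy costs at most $(1-\lambda)^{-1/2}$, which is integrable.

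\S\ref{sec:basics} collects the auxiliary estimates; \S\ref{sec:main} states the two theorems and proves their upper bounds from one bivariate estimate; \S\ref{sec:consequences} evaluates $v_1$, treats the uniform law and proves sharpness; \S\ref{sec:small} extends the expansion to $n=3,4$.

Besides~\cite{p4}, the closest work is the following. For the uniform law and fixed $n$, the variance is expanded in~\cite{p2} through order $N^{-1}$, with one constant evaluated only numerically. Estimates for that law in the window $n\asymp\sqrt N$ appear in~\cite{p5}, and~\cite{sparse} studies the exact moments at fixed $N$. A three-term expansion of the mean for fixed $\p$ is in~\cite{p3}. The Fourier treatment of absolute moments is classical (von Bahr~\cite{vonbahr}; for lattice sums see Hall~\cite{hall}), and periodic lattice corrections go back to Esseen~\cite{esseen}. The kernel \eqref{eq:kernel} at phase zero, and the cancellation of its singularity for a uniform disjoint pair, occur in \cite[\S4.4]{p2}. Our interpolation is in the spirit of Price's theorem~\cite{price} and of the covariance identities of~\cite{hps}, and our use of Cauchy's estimate follows \cite[\S9]{br}.

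\section{Edge variables: basics}\label{sec:basics}

Throughout, $C$ and $c$ are positive absolute constants whose values may change, and $\|\cdot\|$ is the maximum norm. A tilde on a random variable denotes centering, a prime an independent copy, and a star the symmetrization $\zeta^*=\zeta-\zeta'$.

\subsection{The leading term}

Let $Z$ be the bin of one trial and put $\xi_j=\one\{Z=j+1\}-\one\{Z=j\}$. The vector $(\tilde D_j)$ is a sum of $N$ independent copies of $(\tilde\xi_j)$. We write
\[
 s_j=p_j+p_{j+1},\quad \delta_j=p_{j+1}-p_j,\quad \tilde s_j^2=s_j-\delta_j^2=\sigma_j^2/N,\quad \theta_j=\{N\delta_j\},
\]
where $\{\cdot\}$ is the fractional part. Let $(Y_j)$ be the centered Gaussian vector with the covariances of $(\xi_j)$, and let $\rho_{j,k}$ be its correlations. By Nabeya's formula~\cite{nabeya},
\begin{equation}\label{eq:v}
 v(\p):=\Var\sum_j|Y_j|=\frac2\pi\sum_{j,k}\tilde s_j\tilde s_k\Phi(\rho_{j,k}),\qquad
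 \Phi(\rho)=\sqrt{1-\rho^2}+\rho\arcsin\rho-1 .
\end{equation}
Sums over $j,k$ include $j=k$, and terms with a vanishing variance are zero. Hence
\[
 R_N=\sum_{j,k}R_{j,k},\qquad R_{j,k}:=\Cov(|\tilde D_j|,|\tilde D_k|)-\tfrac2\pi\sigma_j\sigma_k\Phi(\rho_{j,k}).
\]

\subsection{Interaction weights}

We measure the interaction of two edges by
\[
 W_{j,k}=\frac N2\E|\xi_j^*\xi_k^*|,\qquad A_{j,k}=\sum_{a=1}^2\E\bigl(|\xi_k^*|\bigm| |\xi_j^*|=a\bigr),
\]
omitting terms that condition on a null event. For every $f\ge0$ with $f(0)=0$,
\begin{equation}\label{eq:A}
 \E\bigl[f(|\xi_j^*|)\,|\xi_k^*|\bigr]\le A_{j,k}\E f(|\xi_j^*|).
\end{equation}

\begin{lemma}[Summability of the weights]\label{lem:weights}
\leavevmode
\begin{enumerate}
\item $\sum_kA_{j,k}\le8$, \ $\sum_kW_{j,k}\le4\sigma_j^2$, \ and $W_{j,k}\le\sigma_j^2A_{j,k}$.
\item $|R_{j,k}|\le2W_{j,k}$.
\item If $|j-k|\ge2$ and $0<s_j\le s_k$, then $A_{k,j}\le A_{j,k}$.
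\end{enumerate}
\end{lemma}

\begin{proof}
(i) A bin lies on at most two edges, so $\sum_k|\xi_k^*|\le4$. Since $\xi_j^*$ is an integer, $\frac N2\E|\xi_j^*|\le\frac N2\E(\xi_j^*)^2=\sigma_j^2$. These facts and \eqref{eq:A} give the three bounds.

(ii) Use the standard martingale decomposition along the trials. Given the earlier trials, the martingale differences of $|\tilde D_j|$ and $|\tilde D_k|$ at one trial are $1$-Lipschitz functions $f(\xi_j)$ and $g(\xi_k)$ of its increments. Their conditional covariance is $\frac12\E[(f(\xi_j)-f(\xi_j'))(g(\xi_k)-g(\xi_k'))]$, of modulus at most $W_{j,k}/N$. So $|\Cov(|\tilde D_j|,|\tilde D_k|)|\le W_{j,k}$. Also $0\le\frac2\pi\Phi(\rho)\le|\rho|$, because $\Phi'=\arcsin$, and $\sigma_j\sigma_k|\rho_{j,k}|\le W_{j,k}$.

(iii) If $|\xi_j^*|=2$, both trials lie on edge $j$ and $\xi_k^*=0$. The event $|\xi_j^*|=1$ says that exactly one of them lies on edge $j$. Thus $A_{j,k}=s_k/(1-s_j)$, and likewise $A_{k,j}=s_j/(1-s_k)$. Finally $s_k(1-s_k)-s_j(1-s_j)=(s_k-s_j)(1-s_j-s_k)\ge0$.
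\end{proof}

\subsection{Auxiliary Fourier estimates}

For $0\le\theta<1$ define
\begin{equation}\label{eq:kernel}
 \cK_\theta(x)=\sum_{r\in\Z}\frac{e^{-2\pi\ii r\theta}}{(x+2\pi r)^2},\qquad
 \cB_\theta(w)=1-\sum_{m\ge2}(m-1)B_m(\theta)\frac{w^m}{m!},
\end{equation}
where $B_m$ are the Bernoulli polynomials. Expand the terms $r\ne0$ in powers of $x$ and use $B_m(\theta)=-m!\sum_{r\ne0}e^{2\pi\ii r\theta}(2\pi\ii r)^{-m}$. This gives $x^2\cK_\theta(x)=\cB_\theta(\ii x)$ for complex $|x|<2\pi$. In particular $|\cB_\theta(w)|\le C$ for $|w|\le5$. We write $\pv\int$ for the limit, as $h\downarrow0$, of the integral over $\{\min_i|x_i|>h\}$.

\begin{lemma}[Absolute moments and folding]\label{lem:fourier}
Let $d\in\{1,2\}$.
\begin{enumerate}
\item Let $\mu$ be a finite signed measure on $\R^d$ with finite absolute second moments. If $\hat\mu(x)=\int e^{\ii x\cdot y}\,d\mu(y)$ vanishes whenever a coordinate of $x$ does, then
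\[
 \int\prod_i|y_i|\,d\mu(y)=\Bigl(-\frac1\pi\Bigr)^d\pv\int_{\R^d}\hat\mu(x)\prod_ix_i^{-2}\,dx .
\]
\item Let $H$ be continuous, with $H(x+2\pi r)=e^{-2\pi\ii r\cdot\theta}H(x)$ for $r\in\Z^d$. If $d=2$, assume $H(x)=O(|x_1x_2|)$ on $[-\pi,\pi]^2$. Then the integrals over $\{\min_i|x_i|>h\}$ of $H\prod_ix_i^{-2}$ and of $\one_{[-\pi,\pi]^d}H\prod_i\cK_{\theta_i}(x_i)$ differ by $o(1)$ as $h\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) As $h\downarrow0$, $\pi^{-1}\int_{|x|>h}(1-e^{\ii xy})x^{-2}\,dx$ increases to $|y|$. Multiply over the coordinates, integrate against $\mu$, and use dominated convergence. By hypothesis only the term $(-1)^d\hat\mu(x)$ survives.

(ii) Translate each period cell to $[-\pi,\pi]^d$. The two integrands then differ only where some $|x_i|\le h$, and there the kernel in that variable is the bounded function $\cK_{\theta_i}(x_i)-x_i^{-2}$. The difference is $O(h)$ if $d=1$ and $O(h^2\log(1/h))$ if $d=2$.
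\end{proof}

For any random vector $\zeta$ with values in $\{-1,0,1\}^2$, put
\[
 \psi(x)=\E e^{\ii x\cdot\tilde\zeta},\quad \tau_i^2=N\Var\zeta_i,\quad Q(x)=N\Var(x\cdot\zeta),\quad \nu(x)=\sqrt{N(1-|\psi(x)|^2)}.
\]

\begin{lemma}[Characteristic functions]\label{lem:cf}
Let $x\in\R^2$.
\begin{enumerate}
\item $\nu$ is even and subadditive, and $\nu(x)\le\sqrt{Q(x)}\le\tau_1|x_1|+\tau_2|x_2|$. Moreover $|\psi^{N-1}|\le Ce^{-\nu^2/2}$ and $|\partial_i\psi^{N-1}|\le C\tau_i\nu e^{-\nu^2/2}$.
\item For each $i$ there is $y\in\Z^2$, independent of $x$, with $y_i\ne0$ and $\nu(x)^2\ge\frac1{40}\tau_i^2(1-\cos x\cdot y)$.
\item Let $S$ be a set of atoms of $\zeta$ that contains a heaviest atom, and whose differences generate a lattice $\Lambda$ of rank two. Put $\Lambda^*=\{x:x\cdot\Lambda\subset2\pi\Z\}$. Then
\[
 \nu(x)^2\ge cN\min_{y\in S}\Pr(\zeta=y)\,\dist(x,\Lambda^*)^2 .
\]
\item There is an absolute $\varepsilon\in(0,\frac12)$ such that $|\psi-1|\le\frac12$ at all complex points of norm at most $3\varepsilon$, and such that
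\[
 \cG(x;z):=\exp\bigl(Nz^{-2}\log\psi(zx)\bigr)
\]
is holomorphic in $z$ for $|z|\,\|x\|\le2\varepsilon$ and satisfies there
\[
 |\partial_1^a\partial_2^b\cG(x;z)|\le C\tau_1^a\tau_2^b\,e^{-Q(x)/8},\qquad a,b\in\{0,1\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\nu(x)^2=\frac N2\E|e^{\ii x\cdot\zeta^*}-1|^2=N\E(1-\cos x\cdot\zeta^*)$.

(i) The first sentence follows from Minkowski's inequality and $|e^{\ii t}-1|\le|t|$. For the second, use $|\psi|\le e^{-\nu^2/(2N)}$, $\nu^2\le N$, and the Cauchy--Schwarz bound
$|\partial_i\psi|=|\E\tilde\zeta_i(e^{\ii x\cdot\tilde\zeta}-\psi)|\le\tau_i\nu/N$.

(ii) The vector $\zeta^*$ takes at most $20$ values $y$ with $y_i\ne0$, each with $y_i^2\le4$, and $N\E(\zeta_i^*)^2=2\tau_i^2$. One of these values has $N\Pr(\zeta^*=y)\ge\tau_i^2/40$.

(iii) A heaviest atom $y_0\in S$ has mass at least $\frac19$. Hence $\nu^2$ is at least $\frac N9\min_S\Pr(\zeta=y)$ times $\sum_{y\in S}(1-\cos x\cdot(y-y_0))$. This sum is $\Lambda^*$-periodic, vanishes only on $\Lambda^*$, and has a positive definite Hessian there. So it is at least $c\dist(x,\Lambda^*)^2$, and $c$ is absolute because there are finitely many sets $S$.

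(iv) The first assertion holds for small $\varepsilon$ because $\zeta$ is bounded. The real variable $\eta=x\cdot\tilde\zeta$ is centered and $|z\eta|\le8\varepsilon$. Hence $\psi(zx)=1-\frac12z^2\E\eta^2\,(1+O(\varepsilon))$, and
\[
 L:=Nz^{-2}\log\psi(zx)=-\tfrac12Q(x)(1+O(\varepsilon)).
\]
For small $\varepsilon$ this gives $\operatorname{Re}L\le-Q/4$. By Cauchy--Schwarz,
\[
 |\partial_iL|=\frac{N|\E\tilde\zeta_i(e^{\ii z\eta}-1)|}{|z\,\psi(zx)|}\le C\tau_i\sqrt Q,\qquad
 |\partial_1\partial_2L|=N|(\partial_1\partial_2\log\psi)(zx)|\le C\tau_1\tau_2 .
\]
Now differentiate $e^L$.
\end{proof}

This $\varepsilon$ is fixed from now on. We shall often use the elementary bounds
\begin{equation}\label{eq:geom}
 \sum_{r\ge R}(t/2)^r\le2t^R\quad(0\le t\le1),\qquad \sum_{0\le r<R}(t/2)^r\le2t^R\quad(t>1),
\end{equation}
\begin{equation}\label{eq:cos}
 \int_{-\pi}^{\pi}e^{-h(1-\cos(kx+\varphi))}\,dx\le Ch^{-1/2}\qquad(h>0,\ k\in\Z\setminus\{0\},\ \varphi\in\R),
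\end{equation}
and $e^{-h}\le M!\,h^{-M}$.

\section{Uniform variance formula for $d_\p$}\label{sec:main}

\subsection{The coefficients}

Let $n\ge3$ and let all $p_i$ be positive. For $j\ne k$ the pair $(\xi_j,\xi_k)$ has three affinely independent atoms, so $|\rho_{j,k}|<1$. Therefore
\[
 g_j(y)=\E|Y_j+y|,\qquad g_{j,k}(y)=\E|Y_j+y_1|\,|Y_k+y_2|
\]
are smooth functions. With $\kappa_{ab}$ the joint cumulants of $(\xi_j,\xi_k)$, define polynomials $P_r$, of the parity of $r$, by
\begin{equation}\label{eq:P}
 \cB_{\theta_j}(zw_1)\,\cB_{\theta_k}(zw_2)\exp\Bigl(\sum_{a+b\ge3}\kappa_{ab}\frac{w_1^aw_2^b}{a!\,b!}z^{a+b-2}\Bigr)=\sum_{r\ge0}P_r(w_1,w_2)z^r .
\end{equation}
The number $\alpha_{j,m}=P_{2m}(\partial,0)g_j(0)$ does not depend on $k$. Put
\begin{equation}\label{eq:vm}
\begin{aligned}
 v_m^{j,k}&=P_{2m}(\partial_1,\partial_2)g_{j,k}(0)-\sum_{a+b=m}\alpha_{j,a}\alpha_{k,b}\qquad(j\ne k),\\
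 v_m^{j,j}&=\tilde s_j^2\one\{m=0\}-\sum_{a+b=m}\alpha_{j,a}\alpha_{j,b},\qquad\qquad v_m=\sum_{j,k}v_m^{j,k}.
\end{aligned}
\end{equation}
Then $v_0=v(\p)$, and each $v_m$ is a polynomial in the phases $\theta_j$ whose coefficients depend only on $\p$. The Gaussian derivatives are evaluated in \S\ref{ssec:constant}.

\subsection{Main theorems}

\begin{theorem}[Sharp uniform remainder]\label{thm:uniform}
For all $N\ge1$, $n\ge2$ and all probability vectors $\p$, zero entries allowed,
\begin{equation}\label{eq:uniform}
 |\Var(d_\p)-Nv(\p)|\le C\sum_{j=1}^{n-1}\min(1,\sigma_j^2)\le2C\min(n,N).
\end{equation}
Conversely, for all $N\ge1$ and $n\ge2$ there is a $\p$ with $|\Var(d_\p)-Nv(\p)|\ge c\min(n,N)$.
\end{theorem}

\begin{theorem}[Complete expansion]\label{thm:expansion}
Let $n\ge5$ and $Np_i\ge1$ for all $i$. Then for every $M\ge1$,
\begin{equation}\label{eq:expansion}
 \Bigl|\Var(d_\p)-\sum_{m=0}^Mv_mN^{1-m}\Bigr|\le C^MM!\sum_{i=1}^n(Np_i)^{-M}.
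\end{equation}
\end{theorem}

Write $p_{\min}=\min_ip_i$. If $Np_{\min}\ge eC$, the choice $M=\lfloor Np_{\min}/(eC)\rfloor$ makes the right side of \eqref{eq:expansion} at most $ne^{-M}$. Both theorems rest on the next estimate.

\begin{proposition}[Bivariate estimate]\label{prop:pair}
Let $j,k$ be edges, possibly equal, with $\sigma_j,\sigma_k\ge\frac12$. Put $A=A_{j,k}+A_{k,j}$, and let $\nu$ be associated with $\zeta=(\xi_j,\xi_k)$.
\begin{enumerate}
\item $|R_{j,k}|\le CA$.
\item Suppose that $j\ne k$, that all $p_i>0$, and that $\nu(x)^2\ge\ell\|x\|^2$ on $\T=[-\pi,\pi]^2$ for some $\ell>0$. Then for every $M\ge1$,
\begin{equation}\label{eq:pair}
 \Bigl|\Cov(|\tilde D_j|,|\tilde D_k|)-\sum_{m=0}^Mv_m^{j,k}N^{1-m}\Bigr|\le C^{M+1}M!\,A\,\ell^{-M}.
\end{equation}
\end{enumerate}
\end{proposition}

\noindent\emph{Proof.} We treat (i) as the case $M=0$, $\ell=0$ of \eqref{eq:pair}, with $\ell^{-0}=1$ and $v_0^{j,k}=\Cov(|Y_j|,|Y_k|)$. Here $\tau_1=\sigma_j$ and $\tau_2=\sigma_k$. Put $\tau=\min(\tau_1,\tau_2)$ and $W=W_{j,k}$. By Lemma~\ref{lem:weights}(i),
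\begin{equation}\label{eq:WA}
 W\le A\tau^2\le A\tau_1\tau_2 .
\end{equation}
For $0\le\lambda\le1$ let
\[
 \psi_0(x)=\psi(x_1,0)\psi(0,x_2),\qquad \psi_\lambda=\lambda\psi+(1-\lambda)\psi_0 .
\]
This is the centered characteristic function of a law on $\{-1,0,1\}^2$ with the marginals of $\zeta$ and correlation $\lambda\rho_{j,k}$. Lemma~\ref{lem:cf} applies to it, and we write $Q_\lambda,\nu_\lambda,\cG_\lambda$ accordingly. By convexity and $|\psi|\le1$,
\begin{equation}\label{eq:convex}
 \nu_\lambda^2\ge\lambda\nu^2+(1-\lambda)\nu_0^2,\qquad \nu_0(x)\ge\max\{\nu(x_1,0),\nu(0,x_2)\}.
\end{equation}
Since $Q_\lambda\ge\nu_\lambda^2$ and $Q_\lambda$ is homogeneous, it follows that
\begin{equation}\label{eq:ell}
 \nu_\lambda(x)^2\ge\ell\|x\|^2\ \text{on }\T,\qquad Q_\lambda(x)\ge\ell\|x\|^2\ \text{on }\R^2,\qquad \ell\le\tau^2 .
\end{equation}
Finally define
\[
 U(x)=N\,\cB_{\theta_j}(\ii x_1)\,\cB_{\theta_k}(\ii x_2)\,\frac{\psi(x)-\psi_0(x)}{x_1x_2},\qquad F_\lambda=U\psi_\lambda^{N-1}.
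\]
We write $F^\circ(x)=\frac14\sum_{e_1,e_2=\pm1}e_1e_2F(e_1x_1,e_2x_2)$ for the part of a function $F$ that is odd in each variable.

\begin{claim}[The amplitude]\label{cl:amp}
The function $U$ is holomorphic, with $|U|\le CW$, for complex $\|x\|\le5$. For $x\in\T$ with $|x_2|>\varepsilon$,
\[
 |U(x)|+|\partial_1U(x)|\le CA\tau_2\bigl(\nu_\lambda(x)+\tau_1|x_1|\bigr).
\]
\end{claim}
\begin{proof}
Symmetrization gives
\[
 \psi-\psi_0=-\tfrac12x_1x_2\E[I_1I_2],\qquad I_i=\int_{\tilde\zeta_i'}^{\tilde\zeta_i}e^{\ii x_iy}\,dy .
\]
For complex $|x_i|\le5$ we have $|I_i|+|\partial_iI_i|\le C|\zeta_i^*|$, which proves the first assertion. For real $|x_2|>\varepsilon$ we also have $|I_2|\le\varepsilon^{-1}|e^{\ii x_2\zeta_2^*}-1|$. Use \eqref{eq:A} with $j$ and $k$ exchanged, then Cauchy--Schwarz with $\Pr(\zeta_2^*\ne0)\le2\tau_2^2/N$:
\[
 N\E\bigl[|\zeta_1^*|\,|e^{\ii x_2\zeta_2^*}-1|\bigr]\le NA\E|e^{\ii x_2\zeta_2^*}-1|\le2A\tau_2\,\nu(0,x_2).
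\]
By subadditivity, $\nu(0,x_2)=\nu_\lambda(0,x_2)\le\nu_\lambda(x)+\tau_1|x_1|$.
\end{proof}

\begin{claim}[Interpolation formula]\label{cl:interp}
\[
 \Cov(|\tilde D_j|,|\tilde D_k|)=\frac1{\pi^2}\int_0^1\!\!\int_\T\frac{F_\lambda^\circ(x)}{x_1x_2}\,dx\,d\lambda .
\]
\end{claim}
\begin{proof}
Apply Lemma~\ref{lem:fourier} to the law of $(\tilde D_j,\tilde D_k)$ minus the product of its marginals. This measure lives on $\Z^2-(\theta_j,\theta_k)$, and its transform is
\[
 \psi^N-\psi_0^N=N(\psi-\psi_0)\int_0^1\psi_\lambda^{N-1}\,d\lambda=O(W|x_1x_2|).
\]
We obtain
\begin{equation}\label{eq:torus}
 \Cov(|\tilde D_j|,|\tilde D_k|)=\frac1{\pi^2}\pv\int_\T\cK_{\theta_j}(x_1)\cK_{\theta_k}(x_2)(\psi^N-\psi_0^N)\,dx ,
\end{equation}
where the integrand equals $\int_0^1F_\lambda\,d\lambda/(x_1x_2)$. The truncated domains are invariant under both reflections, so $F_\lambda$ may be replaced by $F_\lambda^\circ$. Since $F_\lambda$ is smooth, $F_\lambda^\circ/(x_1x_2)$ is bounded, and the truncation may be removed.
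\end{proof}

\begin{claim}[An integrable bound]\label{cl:torus}
For $\lambda<1$, $\displaystyle\int_\T e^{-\nu_\lambda^2/16}\,dx\le\frac C{\tau_1\tau_2\sqrt{1-\lambda}}$.
\end{claim}
\begin{proof}
Apply Lemma~\ref{lem:cf}(ii) to $\nu_\lambda$ with $i=1$, and to $\nu(0,x_2)$ with $i=2$. Averaging the two bounds and using \eqref{eq:convex} gives
\[
 \nu_\lambda(x)^2\ge\frac{\tau_1^2}{80}(1-\cos x\cdot y)+(1-\lambda)\frac{\tau_2^2}{80}(1-\cos y'x_2),
\]
where $y_1$ and $y'$ are nonzero integers. Integrate first in $x_1$ and then in $x_2$, using \eqref{eq:cos}.
\end{proof}

Let $\Omega=\{x:\|x\|\le\varepsilon\}$.

\begin{claim}[Away from the origin]\label{cl:outer}
For $\lambda<1$, $\displaystyle\int_{\T\setminus\Omega}\frac{|F_\lambda^\circ|}{|x_1x_2|}\,dx\le\frac{CAe^{-c\ell}}{\sqrt{1-\lambda}}$.
\end{claim}
\begin{proof}
Where both $|x_i|>\varepsilon$, Claim~\ref{cl:amp} and \eqref{eq:WA} give $|F_\lambda/(x_1x_2)|\le CA\tau_1\tau_2e^{-\nu_\lambda^2/2}$.

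In the strip $|x_1|\le\varepsilon<|x_2|$, Claim~\ref{cl:amp}, Lemma~\ref{lem:cf}(i) and $\tau_1\ge\frac12$ give
\[
 |F_\lambda|+\tau_1^{-1}|\partial_1F_\lambda|\le CA\tau_2(1+\tau_1|x_1|)\,e^{-\nu_\lambda^2/4}.
\]
Consequently
\[
 \frac{|F_\lambda(x_1,x_2)-F_\lambda(-x_1,x_2)|}{|x_1x_2|}\le CA\tau_1\tau_2\sum_\pm e^{-\nu_\lambda(\pm x_1,x_2)^2/8}.
\]
If $\tau_1|x_1|\ge1$, this follows by bounding the two terms separately. If $\tau_1|x_1|<1$, integrate $\partial_1F_\lambda$ between the two points; along this segment $\nu_\lambda$ varies by at most $2$. The other strip is symmetric.

The integral in the claim is therefore at most $CA\tau_1\tau_2\int_{\T\setminus\Omega}e^{-\nu_\lambda^2/8}\,dx$. On this domain $\nu_\lambda^2\ge\varepsilon^2\ell$ by \eqref{eq:ell}, and Claim~\ref{cl:torus} finishes the proof.
\end{proof}

Near the origin we expand in a scale parameter $z$:
\[
 F_\lambda(x;z):=\frac{U(zx)}{\psi_\lambda(zx)}\,\cG_\lambda(x;z)=\sum_{r\ge0}F_{\lambda,r}(x)z^r .
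\]
The coefficients are defined for all $x\in\R^2$, and $F_\lambda(x;1)=F_\lambda(x)$ on $\Omega$. Put
\[
 t(x)=\max\Bigl\{\frac{\|x\|}\varepsilon,\frac1{2\tau}\Bigr\},\qquad u_i=\max\{1,\tau_i|x_i|\}.
\]
Since $\tau\ge\frac12$, we have $\Omega=\{t\le1\}$.

\begin{claim}[Taylor coefficients]\label{cl:taylor}
For all $r\ge0$ and $x\in\R^2$ off the axes,
\[
 \frac{|F_{\lambda,r}^\circ(x)|}{|x_1x_2|}\le CW\,\frac{\tau_1\tau_2}{u_1u_2}\Bigl(\frac{t(x)}2\Bigr)^r\sum_\pm e^{-Q_\lambda(x_1,\pm x_2)/16}.
\]
\end{claim}
\begin{proof}
If $|z|\le2/t(x)$, then $|z|\,\|x\|\le2\varepsilon$ and $|z|\le4\tau$. The function $U/\psi_\lambda$ is holomorphic and $O(W)$ up to norm $3\varepsilon$, so its first and second derivatives at $zx$ are $O(W)$. Differentiating $(U/\psi_\lambda)(zx)$ in $x_i$ produces a factor $z=O(\tau_i)$. Lemma~\ref{lem:cf}(iv) and Cauchy's estimate in $z$ now give
\[
 |\partial_1^a\partial_2^bF_{\lambda,r}(x)|\le CW\tau_1^a\tau_2^b\,(t(x)/2)^r\,e^{-Q_\lambda(x)/8},\qquad a,b\in\{0,1\}.
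\]
In each variable with $\tau_i|x_i|<1$, write the antisymmetrization as an integral of $\partial_i$ between $-x_i$ and $x_i$. This gains a factor $\tau_i|x_i|$, and $\min\{1,\tau_i|x_i|\}/|x_i|=\tau_i/u_i$. Every point $x'$ used has $t(x')\le t(x)$. It also lies within distance $4$ of one of the points $(\pm x_1,\pm x_2)$ in the seminorm $\sqrt{Q_\lambda}$. Hence $e^{-Q_\lambda(x')/8}\le C\sum_\pm e^{-Q_\lambda(x_1,\pm x_2)/16}$.
\end{proof}

\begin{claim}[Near the origin]\label{cl:central}
For $\lambda<1$,
\[
 \int_{\R^2}\Bigl|\one_\Omega F_\lambda^\circ-\sum_{r=0}^{2M+1}F_{\lambda,r}^\circ\Bigr|\frac{dx}{|x_1x_2|}\le\frac{C^{M+1}M!\,A\,\ell^{-M}}{\sqrt{1-\lambda}} .
\]
\end{claim}
\begin{proof}
Sum Claim~\ref{cl:taylor} over $r\ge2M+2$ on $\Omega$, and over $r\le2M+1$ off $\Omega$. By \eqref{eq:geom} and reflection, the integral is at most
\[
 CW\tau_1\tau_2\int_{\R^2}\frac{t^{2M+2}}{u_1u_2}\,e^{-Q_\lambda/16}\,dx .
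\]
Whatever the correlation, $Q_\lambda(x)\ge(\tau_1|x_1|-\tau_2|x_2|)^2\ge(u_1-u_2)^2$. Also $t\le\max(u_1,u_2)/(\varepsilon\tau)$. Together with \eqref{eq:WA}, this gives
\[
 \frac{Wt^2}{u_1u_2}\le CA\,\frac{\max(u_1,u_2)}{\min(u_1,u_2)}\le CA(1+Q_\lambda).
\]
If $M\ge1$, then \eqref{eq:ell} gives $t^{2M}\le C^M\ell^{-M}(1+Q_\lambda)^M$. Finally
\[
 \tau_1\tau_2\int_{\R^2}(1+Q_\lambda)^{M+1}e^{-Q_\lambda/16}\,dx
 =\frac{\pi}{\sqrt{1-\lambda^2\rho_{j,k}^2}}\int_0^\infty(1+q)^{M+1}e^{-q/16}\,dq\le\frac{C^{M+1}M!}{\sqrt{1-\lambda}} .\qedhere
\]
\end{proof}

\begin{claim}[Identification of the terms]\label{cl:ident}
For odd $r$, $F_{\lambda,r}^\circ=0$. For $0\le m\le M$,
\[
 \frac1{\pi^2}\int_0^1\!\!\int_{\R^2}\frac{F_{\lambda,2m}^\circ(x)}{x_1x_2}\,dx\,d\lambda=v_m^{j,k}N^{1-m}.
\]
\end{claim}
\begin{proof}
The first assertion follows from $F_\lambda(-x;z)=F_\lambda(x;-z)$. The double integral converges absolutely by Claim~\ref{cl:taylor}: for $m=0$ the inner integral of the modulus is at most $CW(1-\lambda)^{-1/2}$, and for $m\ge1$ we have \eqref{eq:ell} with $\ell>0$. So we may integrate in $\lambda$ first. Differentiating $\cG_\lambda$ in $\lambda$ shows that, for small $z$,
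\[
 x_1x_2\int_0^1F_\lambda(x;z)\,d\lambda=\cB_{\theta_j}(\ii zx_1)\,\cB_{\theta_k}(\ii zx_2)\bigl(\cG_1(x;z)-\cG_0(x;z)\bigr).
\]
Let $\varphi$ be the characteristic function of $(Y_j,Y_k)$, and put $x=w/\sqrt N$. By \eqref{eq:P}, the coefficient of $z^{2m}$ on the right is $N^{-m}\hat\mu(w)$, where
\[
 \hat\mu(w)=P_{2m}(\ii w)\varphi(w)-\sum_{a+b=2m}P_a(\ii w_1,0)P_b(0,\ii w_2)\,\varphi(w_1,0)\varphi(0,w_2).
\]
This vanishes on both axes. Since $dx/(x_1x_2)^2=N\,dw/(w_1w_2)^2$, Lemma~\ref{lem:fourier}(i) shows that the left side of the claim is $N^{1-m}\int|y_1y_2|\,d\mu$.

For $m=0$, $\mu$ is the law of $(Y_j,Y_k)$, possibly degenerate, minus the product of its marginals. The integral is then $v_0^{j,k}$. For $m\ge1$ that law has a density $\phi$. For any polynomial $P$, the function $P(\ii w)\varphi(w)$ is the transform of $P(-\partial)\phi$, whose integral against $|y_1y_2|$ is $P(\partial)g_{j,k}(0)$. The same holds in one variable, where odd $a$ or $b$ contribute nothing because $g_j$ and $g_k$ are even. The result is \eqref{eq:vm}.
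\end{proof}

Insert Claims~\ref{cl:outer}, \ref{cl:central} and~\ref{cl:ident} into Claim~\ref{cl:interp}. Since $\int_0^1(1-\lambda)^{-1/2}\,d\lambda=2$, Proposition~\ref{prop:pair} follows.\hfill$\square$

\medskip
At higher orders the diagonal terms need the following simpler estimate.

\begin{lemma}[Per-edge term]\label{lem:edge}
Let $n\ge3$, let all $p_i>0$, and put $\ell=4\pi^{-2}Ns_j(1-s_j)$. For every $M\ge0$,
\[
 \Bigl|\Var|\tilde D_j|-\sum_{m=0}^Mv_m^{j,j}N^{1-m}\Bigr|\le C^{M+1}M!\,\ell^{-M}.
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:cf} for $\zeta=(\xi_j,0)$, suppressing the second variable. On $[-\pi,\pi]$ we have $\nu(x)^2\ge2Ns_j(1-s_j)(1-\cos x)\ge\ell x^2$, and hence $\ell\le\sigma_j^2$. Write $\cB_{\theta_j}(\ii zx)\cG(x;z)=\sum_rf_r(x)z^r$. Then $f_0(x)=e^{-\sigma_j^2x^2/2}$, each $f_r$ has the parity of $r$, and Cauchy's estimate gives $|f_r(x)|\le C(|x|/2\varepsilon)^re^{-\sigma_j^2x^2/8}$.

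Put $t_m=\alpha_{j,m}N^{1/2-m}$. Then $t_0=\sqrt{2/\pi}\,\sigma_j$, and as in Claim~\ref{cl:ident}, $t_m=-\pi^{-1}\int f_{2m}(x)x^{-2}\,dx$ for $m\ge1$. Thus $|t_m|\le C^{m+1}m!\,\sigma_j\ell^{-m}$. Apply Lemma~\ref{lem:fourier}(i) to the law of $\tilde D_j$ minus that of $\sqrt NY_j$, and fold the term $\psi^N$ by part (ii). This gives
\[
 r_M:=\E|\tilde D_j|-\sum_{m=0}^Mt_m
 =-\frac1\pi\pv\int_\R\Bigl(\one_{[-\pi,\pi]}(x)\cB_{\theta_j}(\ii x)\psi(x)^N-\sum_{r=0}^{2M+1}f_r(x)\Bigr)\frac{dx}{x^2}.
\]
By \eqref{eq:geom}, the bracket has modulus at most
\[
 C(|x|/\varepsilon)^{2M+2}e^{-\sigma_j^2x^2/8}+C\one\{\varepsilon<|x|\le\pi\}\,e^{-\nu(x)^2/2}.
\]
By Lemma~\ref{lem:cf}(ii) and \eqref{eq:cos}, the second term contributes at most $C\sigma_j^{-1}e^{-c\ell}$. Therefore $|r_M|\le C^{M+1}M!\,\sigma_j^{-1}\ell^{-M}$. The lemma follows from $\Var|\tilde D_j|=\sigma_j^2-(\E|\tilde D_j|)^2$, the bound $\E|\tilde D_j|\le\sigma_j$, and the identity
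\[
 (\E|\tilde D_j|)^2-\sum_{a+b\le M}t_at_b=r_M\E|\tilde D_j|+\sum_{a=0}^Mt_ar_{M-a}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:uniform}]
Let $J=\{j:\sigma_j\ge\frac12\}$. By Lemma~\ref{lem:weights}(i) and (ii), the pairs with an index outside $J$ contribute at most $16\sum_{j\notin J}\sigma_j^2$ to $\sum|R_{j,k}|$. By Proposition~\ref{prop:pair}(i) and Lemma~\ref{lem:weights}(i), the other pairs contribute at most $C|J|$. This proves the first inequality in \eqref{eq:uniform}, and $\sum_j\sigma_j^2\le2N$ gives the second. The converse is proved in \S\ref{ssec:sharp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Put $S_M=\sum_i(Np_i)^{-M}$. All edges have $\sigma_j^2\ge Ns_j(1-s_j)\ge\frac12$. For a pair $(j,k)$, the mass $q_0$ of the bins on neither edge is at least $(n-4)p_{\min}$. In Proposition~\ref{prop:pair}(ii) and Lemma~\ref{lem:edge} we may use
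\[
 \ell=\begin{cases}cN\min\{q_0,p_j,p_{j+1},p_k,p_{k+1}\},&|j-k|\le1,\\ cN\min\{q_0,s_j,s_k\},&|j-k|\ge2.\end{cases}
\]
For $j=k$ this is clear. Otherwise it follows from Lemma~\ref{lem:cf}(iii) with $\Lambda=\Z^2$. For an adjacent pair take $S$ to be all four atoms. For a disjoint pair take the origin and the heavier atom of each edge.

Bound $\ell^{-M}$ by the sum of the corresponding powers of the entries of the minimum, and sum over the pairs. There are three contributions, apart from the factor $C^{M+1}M!$.

\emph{Terms with $q_0$.} We have $(Nq_0)^{-M}\le S_M/(n-4)$. The weights $A$, together with weight $1$ for each diagonal term, sum to at most $17n$. The total is at most $85S_M$.

\emph{Other terms with $|j-k|\le1$.} The weights are bounded, and each bin occurs a bounded number of times. The total is at most $CS_M$.

\emph{Other terms with $|j-k|\ge2$.} By symmetry consider $s_j\le s_k$. Lemma~\ref{lem:weights}(iii) gives $A\le2A_{j,k}$, so the total is at most $C\sum_j(Ns_j)^{-M}\sum_kA_{j,k}\le CS_M$.
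\end{proof}

\begin{remark}[Joint limits and other graphs]
Since $\Phi\ge0$, we have $Nv(\p)\ge(1-\frac2\pi)\sum_j\sigma_j^2$. Hence $\Var(d_\p)\sim Nv(\p)$ along any sequence with $\sum_j\min(1,\sigma_j^2)=o(\sum_j\sigma_j^2)$. By \eqref{eq:uniform}, the iterated limit for positive $C^1$ profiles in \cite[Proposition~4.4]{p4} also holds as a joint limit whenever $n\to\infty$ and $n=o(N)$.

The proof of \eqref{eq:uniform} used only that the $\xi_j$ take values in $\{-1,0,1\}$ and that $\sum_j|\xi_j|\le2$. It therefore applies to the centered total variation on any graph of maximum degree $\Delta$, with the bound $C\Delta\sum_j\min(1,\sigma_j^2)$. This includes the cyclic statistic of~\cite{p5}.
\end{remark}

\section{The constant term, uniform reduction, and sharpness}\label{sec:consequences}

\subsection{The constant term}\label{ssec:constant}

Let $g$ be $g_j$ or $g_{j,k}$, in dimension $d=1$ or $2$. Let $q(w)$ be one half of the covariance form of the underlying Gaussian vector, and write $\langle P\rangle=P(\partial)g(0)$. Multiplying the covariance by $t$ turns $g$ into $g^{(t)}(y)=t^{d/2}g(y/\sqrt t)$, which solves $\partial_tg^{(t)}=q(\partial)g^{(t)}$. Hence
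\begin{equation}\label{eq:heat}
 \langle qP\rangle=\tfrac12(d-\deg P)\langle P\rangle\qquad\text{for homogeneous }P.
\end{equation}
For $d=2$, unit variances and correlation $\rho$, put $r=\sqrt{1-\rho^2}$ and $G_{ab}=G_{ba}=\frac\pi2\langle w_1^aw_2^b\rangle$. Nabeya's formula gives $G_{00}=\Phi(\rho)+1$, and conditioning on the first coordinate gives $G_{20}=r$. The normal density satisfies $\partial_\rho\phi=\partial_1\partial_2\phi$, so $G_{a+1,b+1}=\partial_\rho G_{ab}$ (Price's theorem). With \eqref{eq:heat}, these rules determine all $G_{ab}$ with $a+b$ even. In particular
\begin{equation}\label{eq:table}
\begin{gathered}
 G_{22}=\frac1r,\quad G_{31}=-\frac\rho r,\quad G_{40}=\frac{2\rho^2-1}r,\quad G_{33}=\frac\rho{r^3},\quad G_{42}=-\frac1{r^3},\\
 G_{51}=\frac{\rho(3-2\rho^2)}{r^3},\qquad G_{60}=\frac{3-12\rho^2+8\rho^4}{r^3}.
\end{gathered}
\end{equation}

For an ordered pair $(j,k)$ put $\eta_{ab}=\kappa_{ab}/(\tilde s_j^a\tilde s_k^b)$ and $\rho=\rho_{j,k}$. Define $e_{j,j}=\eta_{40}-\eta_{30}^2$ and, for $j\ne k$,
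\begin{multline*}
 e_{j,k}=\eta_{40}-\eta_{30}^2+G_{40}\eta_{40}+4G_{31}\eta_{31}+3G_{22}\eta_{22}+\tfrac13G_{60}\eta_{30}^2+2G_{51}\eta_{30}\eta_{21}\\
 +G_{42}(3\eta_{21}^2+2\eta_{30}\eta_{12})+G_{33}\bigl(\tfrac13\eta_{30}\eta_{03}+3\eta_{21}\eta_{12}\bigr).
\end{multline*}

\begin{proposition}[Closed form of the $O(1)$ term]\label{prop:constant}
If $n\ge3$ and all $Np_i\ge1$, then
\[
 \Bigl|R_N-c_0(\p)-\sum_{j=1}^{n-1}h_jB_2(\{N\delta_j\})\Bigr|\le C\sum_{i=1}^n\frac1{Np_i},
\]
where $B_2(t)=t^2-t+\frac16$ and
\[
 c_0(\p)=\frac1{6\pi}\sum_{j,k}\tilde s_j\tilde s_ke_{j,k},\qquad
 h_j=\frac2\pi\sum_{k=1}^{n-1}\frac{\tilde s_k}{\tilde s_j}\Bigl(1-\sqrt{1-\rho_{j,k}^2}\Bigr)\ge\frac2\pi .
\]
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:expansion} and Corollary~\ref{cor:n34} with $M=1$, it suffices to evaluate $v_1$. With $K_m=\sum_{a+b=m}\binom ma\kappa_{ab}w_1^aw_2^b$,
\[
 P_2=-\tfrac12B_2(\theta_j)w_1^2-\tfrac12B_2(\theta_k)w_2^2+\tfrac1{24}K_4+\tfrac1{72}K_3^2 .
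\]
The values of $G_{20},G_{40},G_{60}$ at $\rho=0$ give
\[
 \alpha_{j,0}=\sqrt{2/\pi}\,\tilde s_j,\qquad \alpha_{j,1}=-\alpha_{j,0}\Bigl(\frac{e_{j,j}}{24}+\frac{B_2(\theta_j)}{2\tilde s_j^2}\Bigr),
\]
as in \cite[Lemma~4.1]{p3}. Hence $v_1^{j,j}=\tilde s_j^2e_{j,j}/(6\pi)+\frac2\pi B_2(\theta_j)$. For $j\ne k$, expanding $K_3^2$ in \eqref{eq:vm} gives
\[
 v_1^{j,k}=\frac{\tilde s_j\tilde s_k}{12\pi}(e_{j,k}+e_{k,j})
 +\frac{1-r}\pi\Bigl(\frac{\tilde s_k}{\tilde s_j}B_2(\theta_j)+\frac{\tilde s_j}{\tilde s_k}B_2(\theta_k)\Bigr).
\]
Sum over ordered pairs. The term $k=j$ of $h_j$ is $2/\pi$, and the others are nonnegative.
\end{proof}

It is remarked in~\cite{p4} that $R_N$ converges only at the uniform law. We can prove this in a quantitative form.

\begin{corollary}[Size of the oscillation]
For fixed $n\ge3$ and fixed $\p$ with all $p_i>0$,
\[
 \limsup_{N\to\infty}R_N=c_0(\p)+\frac16\sum_jh_j,\qquad
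 \limsup_{N\to\infty}R_N-\liminf_{N\to\infty}R_N\ge\frac{\#\{j:p_j\ne p_{j+1}\}}{4\pi}.
\]
\end{corollary}

\begin{proof}
The function $B_2(\{t\})$ is continuous and takes its maximum $\frac16$ at the integers. By Dirichlet's theorem, all $N\delta_j$ approach integers along some sequence $N\to\infty$. This gives the upper limit. The Ces\`aro mean of $B_2(\{N\delta_j\})$ is $0$ for irrational $\delta_j$, and $1/(6b^2)$ if $\delta_j$ has reduced denominator $b$. It is thus at most $\frac1{24}$ when $0<|\delta_j|<1$. The lower limit of $R_N$ is at most its Ces\`aro mean, and $(\frac16-\frac1{24})h_j\ge\frac1{4\pi}$.
\end{proof}

\paragraph{Numerical validation.} The formulas agree with the exact values reported in~\cite{p4}. At zero phases they give $v_1^{1,2}\approx-0.0669$ for $\p=(0.3,0.3,0.4)$ and $v_1^{1,2}\approx-0.0610$ for $\p=(0.2,0.35,0.45)$. The values in \cite[\S6.3]{p4}, extrapolated linearly in $1/N$, give the same two numbers. For $\p=(1,3,2,1,3,2)/12$, the predicted gap between $N\equiv0$ and $N\equiv4\pmod{12}$ is $\frac29\sum_jh_j\approx0.91$, and the reported remainders are $-0.14$ and $-1.05$.

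\subsection{The uniform law and the triangular-lattice constant}

\begin{proposition}\label{prop:uniform}
Let $p_i\equiv1/n$. For $5\le n\le N$,
\begin{equation}\label{eq:unif}
 \Bigl|R_N+\beta(n)-\frac{\gamma(n)}N\Bigr|\le\frac{Cn^3}{N^2},
\end{equation}
where
\[
 \beta(n)=\frac{n-2}\pi\Bigl(\frac{4\sqrt3}9-\frac{n+1}{2n}\Bigr),\qquad
 \gamma(n)=-\frac{n^3+n^2-4n+4}{32\pi n}-\frac{8\sqrt3\,n(n-2)}{243\pi}.
\]
For fixed $n\ge4$, the coefficient of $N^{-1}$ in $\Cov(|\tilde D_1|,|\tilde D_2|)$ is
\begin{equation}\label{eq:triangle}
 \Bigl(\frac1{32}-\frac{4\sqrt3}{243}\Bigr)\frac n\pi-\frac{n+1}{8\pi n}.
\end{equation}
\end{proposition}

The constant $\beta(n)$ is due to~\cite{p2}, and the per-edge and disjoint coefficients recovered below are in~\cite{p1,p5}. The new parts are the uniform error bound and \eqref{eq:triangle}. The latter is the hypothesis of \cite[Theorem~3.10]{p5}, and its bracket is the value conjectured in~\cite{p2}.

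\begin{proof}
Put $u=1/n$ and $\bar m=N/n$. For one edge or a pair, $\E e^{w\cdot\zeta}=1+uf(w)$, where $f$ does not depend on $n$. The terms of the expansion depend on $N$ and on the cumulants only through their product. We may therefore replace $N$ by $\bar m$, and the cumulant generating function by $L=u^{-1}\log(1+uf)$. Write $f=q+f_3+f_4+\cdots$ in homogeneous parts. Then $L_2=q$ and
\[
 L_3=f_3,\quad L_4=f_4-\tfrac u2q^2,\quad L_5=f_5-uqf_3,\quad L_6=f_6-\tfrac u2(f_3^2+2qf_4)+\tfrac{u^2}3q^3 .
\]
All phases vanish, and $\cB_0(w)=1-w^2/12+w^4/240-\cdots$. Let $b_2,b_4$ be the homogeneous parts of $\prod_i\cB_0(w_i)$. Then
\begin{align*}
 P_2&=b_2+L_4+\tfrac12L_3^2,\\
 P_4&=b_4+b_2(L_4+\tfrac12L_3^2)+L_6+L_3L_5+\tfrac12L_4^2+\tfrac12L_3^2L_4+\tfrac1{24}L_3^4 .
\end{align*}

\emph{One edge.} Here $f=2\cosh w-2$ and $\langle1\rangle=2/\sqrt\pi$. By \eqref{eq:heat}, the ratios $\langle w^{2a}\rangle/\langle1\rangle$ for $a=1,\dots,4$ are $\frac12,-\frac14,\frac38,-\frac{15}{16}$. Hence
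\[
 \frac{\langle P_2\rangle}{\langle1\rangle}=-\frac{1-2u}{16},\qquad \frac{\langle P_4\rangle}{\langle1\rangle}=-\frac{3-12u-4u^2}{512},
\]
and the expansion of $(\E|\tilde D_1|)^2$ begins
\begin{equation}\label{eq:square}
 \frac{4\bar m}\pi-\frac{1-2u}{2\pi}-\frac{1-4u-4u^2}{32\pi\bar m}.
\end{equation}

\emph{Pairs: removal of $u$.} The terms containing $u$ are $-\frac u2q^2$ in $P_2$, and
\[
 -\tfrac u2\bigl[(1+2q+\tfrac12q^2)f_3^2+(2q+q^2)f_4+q^2b_2\bigr]+u^2\bigl(\tfrac13q^3+\tfrac18q^4\bigr)
\]
in $P_4$. By \eqref{eq:heat} with $d=2$, we have $\langle q^aP\rangle=0$ for $a\ge1$ and quadratic $P$. The remaining terms in the square bracket give $(1-4+3)\langle f_3^2\rangle+(-2+2)\langle f_4\rangle=0$. So for the mixed moment $\E|\tilde D_j||\tilde D_k|$ we may put $u=0$ through order $\bar m^{-1}$.

\emph{Disjoint pair.} At $u=0$ both $g$ and the generating function \eqref{eq:P} factor over the two variables. The expansion of the mixed moment therefore begins with \eqref{eq:square} at $u=0$.

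\emph{Adjacent pair.} Here $f=e^{-w_1}+e^{w_1-w_2}+e^{w_2}-3$ and $q=w_1^2-w_1w_2+w_2^2$. With $V=w_1w_2(w_2-w_1)$, Newton's identities give
\[
 f_3=\frac V2,\qquad f_4=\frac{q^2}{12},\qquad f_5=\frac{qV}{24},\qquad f_6=\frac{q^3}{360}+\frac{V^2}{240}.
\]
Put $\kappa=2/(\sqrt3\pi)$. From $G_{20}$ and \eqref{eq:table}, with variances $2$ and $\rho=-\frac12$, we get $\langle w_i^2\rangle=\frac32\kappa$ and $\langle w_i^4\rangle=-\frac12\kappa$. Next, $\partial_1^2\partial_2^2g(y)=4\phi(y)=\kappa\E e^{\ii y\cdot\Gamma}$, where $\Gamma$ is centered Gaussian with the inverse covariance matrix. Thus $\langle w_1^2w_2^2P\rangle=\kappa\E P(\ii\Gamma)$. The variables $\Gamma_1-\Gamma_2$ and $\Gamma_1+\Gamma_2$ are independent, with variances $\frac23$ and $2$, so
\[
 \langle w_1^2w_2^2\rangle=\kappa,\quad \langle V^2\rangle=-\tfrac23\kappa,\quad \langle(w_1^2+w_2^2)V^2\rangle=\tfrac43\kappa,\quad \langle V^4\rangle=\tfrac{32}{27}\kappa .
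\]
Dropping the terms $q^aP$ with $a\ge1$ and $P$ quadratic, we obtain $\langle P_2\rangle=-\frac\kappa4-\frac\kappa{12}=-\frac{2\sqrt3}{9\pi}$ and
\begin{align*}
 \langle P_4\rangle&=\Bigl\langle\frac{w_1^4+w_2^4}{240}+\frac{w_1^2w_2^2}{144}-\frac{(w_1^2+w_2^2)V^2}{96}+\Bigl(\frac1{240}+\frac q{48}+\frac{q^2}{96}\Bigr)V^2+\frac{V^4}{384}\Bigr\rangle\\
 &=\kappa\Bigl(-\frac1{240}+\frac1{144}-\frac1{72}-\frac1{60}+\frac1{324}\Bigr)=-\frac{2\kappa}{81}=-\frac{4\sqrt3}{243\pi}.
\end{align*}
Proposition~\ref{prop:pair}(ii) applies to an adjacent pair for every $n\ge4$, so subtracting \eqref{eq:square} gives \eqref{eq:triangle}.

Finally, there are $n-1$ edges, $2(n-2)$ ordered adjacent pairs and $(n-2)(n-3)$ ordered disjoint pairs. Summation gives $v_1=-\beta(n)$ and $v_2=\gamma(n)$, and Theorem~\ref{thm:expansion} with $M=2$ gives \eqref{eq:unif}.
\end{proof}

Since $|\gamma(n)|\asymp n^2$, the order of the error in Proposition~\ref{prop:constant} is attained at the uniform law when $5\le n\le cN$.

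\subsection{Sharpness of the uniform remainder}\label{ssec:sharp}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:uniform}]
First take $p_2=1/(16N)$ and $p_1=1-p_2$. Then $d_\p=b|X_2-\frac1{16}|$, where $b=2$ if $n=2$ and $b=3$ otherwise. Since $\Var X_2\ge\frac{15}{256}$ and $\E|X_2-\frac1{16}|\le\frac18$,
\[
 R_N=b^2\Bigl(\frac2\pi\Var X_2-\bigl(\E|X_2-\tfrac1{16}|\bigr)^2\Bigr)\ge\frac1{12}.
\]
This settles the case where $\min(n,N)$ is below any given absolute constant.

Otherwise let $m=\min(n,\lfloor N/L\rfloor)$, where $L\ge1$ is a large absolute constant. We may assume that $m\ge5$ and $m\ge\min(n,N)/(2L)$. Let $\p$ be uniform on the first $m$ bins and zero elsewhere. We have $\beta(m)\ge m/32$. By \eqref{eq:unif}, the pairs of edges $j,k<m$ contribute $-\beta(m)+O(m/L)\le-m/64$ to $R_N$, once $L$ is large enough.

If $m<n$, the only other nonzero edge is $j=m$. It has $\sigma_m\ge\frac12$, and $s_m\le s_k$ for all $k<m$. Proposition~\ref{prop:pair}(i) and Lemma~\ref{lem:weights}(i) and (iii) give $\sum_k|R_{m,k}|\le C$. Hence $|R_N|\ge m/64-C$, which is at least $c\min(n,N)$ when $\min(n,N)$ is large.
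\end{proof}

\section{The expansion for small numbers of bins ($n=3,4$)}\label{sec:small}

Theorem~\ref{thm:uniform} already covers every $n\ge2$. The expansion acquires extra terms from the two pairs that use all the bins: $(j,k)=(1,2)$ at $n=3$, and $(j,k)=(1,3)$ at $n=4$. For positive $\p$, the differences of the atoms of such a pair generate a lattice whose dual is $\Lambda^*=2\pi\Z^2\cup(\Xi+2\pi\Z^2)$ \cite[Lemma~6.1]{p4}, where
\[
 \Xi=\{\pm\tfrac{2\pi}3(1,-1)\}\quad(n=3),\qquad \Xi=\{(\pi,\pi)\}\quad(n=4).
\]
For $\omega\in\Xi$, the value $\psi(\omega)$ is $e^{\mp2\pi\ii p_2}$ and $e^{2\pi\ii(p_1+p_3)}$, respectively. Put $\chi_0=\chi_1=0$ and, for $m\ge2$,
\[
 \chi_m=\frac1{\pi^2}\sum_{\omega\in\Xi}\psi(\omega)^N\int_{\R^2}[z^{2m-4}]\Bigl\{\cK_{\theta_j}(\omega_1+zw_1)\,\cK_{\theta_k}(\omega_2+zw_2)\,e^{z^{-2}\log\psi(zw)}\Bigr\}\,dw .
\]
Here $[z^r]$ denotes a Taylor coefficient, so each integrand is a polynomial times a Gaussian.

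\begin{corollary}[The expansion for all $n\ge3$]\label{cor:n34}
Let $n\in\{3,4\}$ and $Np_i\ge1$ for all $i$. Then \eqref{eq:expansion} holds for every $M\ge1$ with $v_m+2\chi_m$ in place of $v_m$. For $M=1$ it holds unchanged.
\end{corollary}

\begin{proof}
Again $\sigma_j^2\ge\frac12$ for all $j$. Take $\ell=cNp_{\min}$. The diagonal terms are covered by Lemma~\ref{lem:edge}, and the adjacent pairs at $n=4$ by Proposition~\ref{prop:pair}(ii).

For the exceptional pair, Lemma~\ref{lem:cf}(iii) gives $\nu^2\ge\ell\dist(x,\Lambda^*)^2$. The bound on $\nu$ in the proof of Lemma~\ref{lem:edge} gives $\nu_0^2\ge\ell\|x\|^2$ on $\T$. By \eqref{eq:convex}, the last two inequalities of \eqref{eq:ell} still hold, and $\nu_\lambda^2\ge\varepsilon^2\ell$ at distance more than $\varepsilon$ from $\Lambda^*$.

The squares $\|x-\omega\|\le\varepsilon$, $\omega\in\Xi$, taken modulo $2\pi$, lie in the region where both $|x_i|>\varepsilon$. The proof of Claim~\ref{cl:outer} used no antisymmetrization in that region. So the proof of Proposition~\ref{prop:pair} gives \eqref{eq:pair} for the integral \eqref{eq:torus} with these squares removed. The integrand of \eqref{eq:torus} is $2\pi$-periodic, so each square may be treated in one piece.

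On a square, $\psi_0^N$ contributes $O(e^{-c\ell})$, and $\psi(\omega+y)=\psi(\omega)\psi(y)$. Write
\[
 H(y;z)=\cK_{\theta_j}(\omega_1+zy_1)\,\cK_{\theta_k}(\omega_2+zy_2)\,\cG(y;z)=\sum_rH_r(y)z^r .
\]
The kernels are holomorphic and bounded for $|z|\,\|y\|\le2\varepsilon$, so $|H_r(y)|\le C(\|y\|/2\varepsilon)^re^{-\ell\|y\|^2/8}$. By \eqref{eq:geom},
\[
 \int_{\R^2}\Bigl|\one_\Omega H(y;1)-\sum_{r<2M-2}H_r(y)\Bigr|\,dy\le C^M\int_{\R^2}\|y\|^{2M-2}e^{-\ell\|y\|^2/8}\,dy\le C^MM!\,\ell^{-M}.
\]
The odd terms integrate to zero. After the substitution $y=w/\sqrt N$, the terms $r=2m-4$ with $2\le m\le M$ contribute $\chi_mN^{1-m}$ to the covariance. The pair occurs twice in the variance.
\end{proof}

For example, the uniform law at $n=4$ has $\cK_0(\pi)=\frac14$ and $\chi_2=(-1)^N/(4\pi)$, the parity term found in~\cite{p4,p5}.

\section{Conclusion}

The worst-case error of the formula $\Var(d_\p)\approx Nv(\p)$ is of order $\min(n,N)$, and each edge contributes at most a constant multiple of $\min(1,\sigma_j^2)$. For $n\ge3$ and expected counts at least one, the remainder has a complete expansion whose accuracy is controlled by the expected counts alone. Its first term is explicit for every such $\p$, and its second term settles the triangular-lattice conjecture. We have not computed the absolute constants. When most bins have bounded expected counts, our results bound the remainder but do not give its asymptotic value.

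\end{document}
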